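# Existence of Optimal and Stable Strategies in Team Influence Diagrams with Continuous Uncertainties

Claude

*Autonomous unpublished manuscript*

We determine which team influence diagrams are guaranteed to have a solution when their uncertainties may be continuous. Decisions have finitely many alternatives, utility is bounded and may depend on every distinction, and each uncertainty is either required to have a conditional density or left unrestricted. A polynomial-time d-separation test divides these diagrams into two classes. If the test succeeds, every specification of the diagram has an optimal pure strategy set. If it fails, some specification has no measurable strategy set, pure or randomized, that is stable even against changes at a single decision. The proof rests on two further results. First, a team with compact action sets and an upper semicontinuous payoff bounded above has an optimal strategy set whenever its members observe arbitrary overlapping subsets of variables that have a joint density. Second, there is a two-person, two-action Bayesian game with identical payoffs and no measurable equilibrium.

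*Key words:* team decision analysis; influence diagram; incomplete sharing of information; stability; existence of optimal strategies; Bayesian equilibrium; exchangeable array

## 1. Introduction

The members of a team hold the same beliefs and preferences but act on different information (Marschak and Radner 1972). An influence diagram (Howard and Matheson 1984/2005) records what is known at each decision, and it remains meaningful when information is only partly shared (Lauritzen and Nilsson 2001). For such diagrams, Detwarasiti and Shachter (2005) propose a scale of solution concepts. A strategy set is *k-stable* if no joint change at $k$ decisions improves it. The top of the scale is optimality. The bottom is person-by-person optimality, or equivalently equilibrium in a game with identical payoffs. Solutions of every kind exist in their framework because every distinction is finite.

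Prices, costs, and measurements, however, are commonly modeled as continuous. Two questions then come before any solution method. Which patterns of information sharing guarantee an optimal strategy set? When there is no such guarantee, can the team at least count on a stable one?

**Example 1.** In the shipyard problem of Marschak and Radner, as adapted by Detwarasiti and Shachter, a supervisor first configures the docks. An East manager and a West manager then each learn the price offered in their own market and accept or reject it. Profit depends on both prices and all three choices. Suppose now that the prices are dependent real numbers. We will also consider a firm with three markets, in which each manager learns her own price and that of the next market in cyclic order. In this firm any two managers share an observation, but no observation is shared by all. □

Existence of optimal strategies has been studied mainly in stochastic control. The usual method changes the probability measure so that the members' observations become independent (Witsenhausen 1988), and then takes a weak limit of each member's strategy (Gupta et al. 2015, Yüksel 2020). Gupta et al. show by example that this passage to the limit fails when observations are shared. Members can coordinate on ever finer features of a shared variable, and the coordination vanishes in the limit. Saldi (2023) treats static teams with an observation common to all members, on which one can condition. That approach does not reach the three-market firm.

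Existence of stable strategies is a question about Bayesian games. Equilibria exist when the joint law of the players' information has a density with respect to the product of its marginals (Milgrom and Weber 1985, Balder 1988). Without this condition, measurable equilibria may fail to exist (Simon 2003, Hellman 2014, Simon and Tomkowicz 2018). Hellman and Levy (2017) relate the failure, for purely atomic beliefs, to the structure of common knowledge. The players in these counterexamples have different payoffs. To our knowledge, the case of identical payoffs has been unresolved. There is some reason to expect existence in that case, since every individual improvement raises the same bounded objective.

We answer both questions for diagrams with finite decisions whose bounded utility may depend on every distinction. Delete the decisions, and delete the arcs into uncertainties that are required to have densities. Call the diagram *transparent* if, in what remains, the common observations of any two decisions d-separate their other observations. Every specification of a transparent diagram has an optimal pure strategy set. Every other diagram has a specification with no 1-stable strategy set. Thus all levels of the stability scale are guaranteed on exactly the same diagrams.

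Section 2 fixes the model. Section 3 proves the existence theorem for overlapping observations, and §4 constructs a team with no stable strategy set. Section 5 combines these results into the graphical criterion, §6 applies it to Example 1, and §7 concludes.

## 2. Foundations

This section extends the team model to continuous uncertainties and lists the standard results that we use.

### 2.1. Terminology

All spaces are standard Borel, and all functions and conditional distributions are Borel measurable. Joint laws on such spaces can be disintegrated in either order. Moreover, a draw from a conditional distribution can be written as a function of the conditioning variables and an independent uniform random number (Kallenberg 2002, Lemma 3.22 and Theorem 6.3). We call the latter fact the *randomization lemma*.

### 2.2. Influence Diagram and Specification

An *influence diagram* is a finite directed acyclic graph whose nodes, called *distinctions*, form a set $U$ of uncertainties and a nonempty set $D$ of decisions. There is also one value node, with every distinction as a parent. We write $\mathrm{pa}(n)$ for the parents of $n$, and $O_d=\mathrm{pa}(d)\cap U$ for the uncertainties observed at decision $d$. Decisions may observe other decisions and may influence uncertainties. No recall is assumed.

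Each uncertainty is marked either *dominated* or *unrestricted*.

**Definition 1.** A *specification* of the diagram consists of:

- a finite nonempty set $X_d$ of alternatives for each $d\in D$;
- a space $X_u$ and a conditional distribution $\phi_u(\cdot\mid x_{\mathrm{pa}(u)})$ for each $u\in U$;
- a bounded utility function $\psi$ on $X_U\times X_D$.

For each dominated $u$, there must be a probability measure $\lambda_u$ such that $\phi_u(\cdot\mid x_{\mathrm{pa}(u)})\ll\lambda_u$ for all values of the parents.

Here $X_N=\prod_{n\in N}X_n$. Discrete uncertainties satisfy the domination requirement, as do real ones with ordinary conditional densities. An unrestricted uncertainty may, for instance, reproduce part of a continuous parent exactly.

### 2.3. Solution Concepts

A *strategy* $\delta_d$ is a conditional distribution on $X_d$ given $x_{\mathrm{pa}(d)}$. It is *pure* if it is always degenerate. A *strategy set* $\delta=(\delta_d)_{d\in D}$ determines an expected utility $\mathrm{EU}(\delta)$.

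**Definition 2** (Detwarasiti and Shachter 2005). For $1\le k\le |D|$, a strategy set is *k-stable* if its expected utility cannot be increased by replacing the strategies at $k$ or fewer decisions. It is *optimal* if it is $|D|$-stable.

By the randomization lemma, the expected utility of any strategy set is an average of the expected utilities of pure ones. A best pure strategy set is therefore optimal.

### 2.4. Irrelevance in a Directed Graph

A path is *active* given $C$ if each head-to-head node on it is in $C$ or has a descendant in $C$, and every other interior node is outside $C$. For disjoint sets $A,B,C$, the set $C$ *d-separates* $A$ from $B$ if no path between them is active given $C$. We use two facts about any finite directed acyclic graph.

**Fact A** (Lauritzen et al. 1990). If a law is generated by drawing each node from a conditional distribution given its parents, then d-separation implies conditional independence.

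**Fact B** (Spirtes et al. 2000, Theorem 3.2). There is a centered, nonsingular Gaussian vector indexed by the nodes for which conditional independence holds exactly when d-separation does.

## 3. Existence of Optimal Strategies

This section shows that a team observing independent sources has an optimal strategy set, however the sources are shared.

### 3.1. Teams with Overlapping Observations

Let $J$ be a finite set of *sources*, with probability spaces $(Z_j,\lambda_j)$ and product $(Z,\lambda)$. Member $d$ observes $z_{I_d}$ for some $I_d\subseteq J$. In this section she may choose from any nonempty compact metric space $A_d$. Put $A=\prod_d A_d$.

**Theorem 1.** *Let $W:Z\times A\to[-\infty,\infty)$ be Borel and upper semicontinuous in its second argument, with $W(z,a)\le w(z)$ for some $\lambda$-integrable $w$. For any sets $I_d\subseteq J$, the supremum of*
$$\int W\big(z,(\delta_d(z_{I_d}))_{d\in D}\big)\,d\lambda(z)$$
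*over Borel functions $\delta_d:Z_{I_d}\to A_d$ is attained.*

Sources whose joint law has a density with respect to $\lambda$ are covered by multiplying $W$ by that density.

Let $v^*$ be the supremum, which we may assume finite, and let $\delta^1,\delta^2,\dots$ be a maximizing sequence. We record how each $\delta^n$ responds to infinitely many copies of every source, and take a limit of these records. This use of exchangeable arrays comes from the theory of graph and hypergraph limits (Austin 2008, Diaconis and Janson 2008). Copies of sources play a similar role in the inflation method for causal networks (Navascués and Wolfe 2020).

### 3.2. The Limit Array

Let $\mathbb N_0=\{0,1,2,\dots\}$. Draw independent variables $z_j^i\sim\lambda_j$ for $j\in J$ and $i\in\mathbb N_0$. For $\mathbf i=(i_j)\in\mathbb N_0^J$, put
$$z^{\mathbf i}=(z_j^{i_j})_{j\in J},\qquad M^n_{\mathbf i}=\big(z^{\mathbf i},\delta^n(z^{\mathbf i})\big)\in Z\times A .$$

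**Lemma 1.** *There is a random array $M=(M_{\mathbf i})$ with entries in $Z\times A$ such that:*

*(a) For any injections $\pi_j:\mathbb N_0\to\mathbb N_0$, applied coordinatewise, $(M_{\pi(\mathbf i)})$ has the same law as $M$.*

*(b) The $Z_j$-component of $M_{\mathbf i}$ depends on $\mathbf i$ only through $i_j$. These components, again written $z_j^i$, are independent with laws $\lambda_j$.*

*(c) The $A_d$-component of $M_{\mathbf i}$ depends on $\mathbf i$ only through $(i_j)_{j\in I_d}$.*

*(d) $\mathbb E\,W(M_{\mathbf 0})\ge v^*$.*

**Proof.** See the appendix. □

For $K\subseteq J$, let $Y_K$ be the subarray of entries whose *zero set* $\{j:i_j=0\}$ equals $K$. These blocks partition $M$. The next argument is a standard step toward the Aldous–Hoover representation (Aldous 1981, Kallenberg 2005), and we give it in the form needed here.

**Lemma 2.** *Given $(Y_L)_{L\subsetneq K}$, the block $Y_K$ is conditionally independent of $(Y_L)_{L\not\supseteq K}$. Moreover, each $z_j^0$ is independent of $Y_\varnothing$.*

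**Proof.** Let $V=(Y_L)_{L\subsetneq K}$ and $V'=(Y_L)_{L\not\supseteq K}$, so that $V$ is part of $V'$. Let $\Phi$ be a bounded function of finitely many entries of $Y_K$, all with indices at most $N$.

For $j\in K$, let $\pi_j$ be the identity. For $j\notin K$, let $\pi_j$ be a bijection from $\mathbb N_0$ onto $\{1,2,\dots\}$ that fixes $1,\dots,N$. Then $\pi$ fixes the indices used by $\Phi$. It also maps the indices of $V'$, which are those with some nonzero coordinate in $K$, bijectively onto the indices of $V$.

By Lemma 1(a), the pairs $(\Phi,V')$ and $(\Phi,V)$ have the same law after this reindexing. Hence $\mathbb E[\Phi\mid V']$ and $\mathbb E[\Phi\mid V]$ have the same $L^2$ norm. The second is an orthogonal projection of the first, so they are equal. A monotone class argument gives the first assertion.

Now take $K=\varnothing$, and let $\chi$ be a bounded function on $Z_j$. Exchanging $0$ with any $i>N$ in coordinate $j$ gives $\mathbb E[\Phi\chi(z_j^0)]=\mathbb E[\Phi\chi(z_j^i)]$. Averaging over $i$ and applying the law of large numbers shows that this common value is $\mathbb E[\Phi]\int\chi\,d\lambda_j$. □

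### 3.3. Recovery of a Strategy Set

**Proof of Theorem 1.** List the subsets of $J$ in nondecreasing order of size. No set listed before $K$ contains $K$, and every proper subset of $K$ is listed before it. By Lemma 2, we can generate $M$ by drawing the blocks in this order, each $Y_K$ from a conditional distribution given only $(Y_L)_{L\subsetneq K}$.

The block $Y_{\{j\}}$ contains $z_j^0$, which is independent of $Y_\varnothing$. Its draw can therefore be split into a fresh draw of $z_j=z_j^0$ from $\lambda_j$, followed by a draw of the block given $(z_j,Y_\varnothing)$.

Apply the randomization lemma to every draw except those of the $z_j$, and let $\eta$ collect the uniform numbers used. Then $z\sim\lambda$ is independent of $\eta$. By induction on $|K|$, the block $Y_K$ is a Borel function of $(z_K,\eta)$.

By Lemma 1(b), the source component of $M_{\mathbf 0}$ is $z$. By Lemma 1(c), its $A_d$-component equals that of the entry with index $0$ on $I_d$ and $1$ elsewhere. This entry belongs to $Y_{I_d}$, so the component has the form $\delta_d(z_{I_d},\eta)$. Lemma 1(d) now gives
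$$\mathbb E_\eta\int W\big(z,(\delta_d(z_{I_d},\eta))_{d\in D}\big)\,d\lambda(z)\ \ge\ v^* .$$
For each fixed $\eta$, the integral is the payoff of an admissible strategy set and is at most $v^*$. It therefore equals $v^*$ for almost every $\eta$. □

The theorem also applies to dynamic teams with continuous actions.

**Corollary 1.** *Modify Definition 1 so that each $X_d$ is a nonempty compact metric space, and $\psi$ is real-valued, bounded above, and upper semicontinuous in the decisions. Suppose that decisions observe only uncertainties. Suppose also that every uncertainty is dominated, with a finite Borel density $r_u$ that is lower semicontinuous in its decision arguments. Then an optimal pure strategy set exists, whatever the sets $O_d$.*

**Proof.** Subtract a constant so that $\psi\le0$. The expected utility of a pure strategy set is the integral of $W=\psi\prod_u r_u$, evaluated at the chosen actions, against $\bigotimes_u\lambda_u$. The function $-W$ is a product of nonnegative functions that are lower semicontinuous in the actions. Theorem 1 applies with $w=0$. □

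## 4. Nonexistence of Stable Strategies

This section shows that, without densities, a team may have no 1-stable strategy set.

### 4.1. A Two-Person Team

Let $\Gamma=\{-1,+1\}^{\{1,2,\dots\}}$, with the law $\mu$ of independent fair signs. Nature independently draws $x\sim\mu$, a fair sign $\sigma$, and a level $n\ge1$ with probability $p_n=2\cdot3^{-n}$. It then forms $y\in\Gamma$ by
$$y_m=\begin{cases}\text{an independent fair sign},& m<n,\\ -\sigma x_n,& m=n,\\ \sigma x_m,& m>n.\end{cases}$$
East observes only $x$ and chooses $a\in\{-1,+1\}$. West observes only $y$ and chooses $b\in\{-1,+1\}$. Both wish to minimize the expectation of the loss
$$\ell(x,y,a,b)=\mathbf 1\{a=x_n\text{ and }b=y_n\}.$$
Thus exactly one of the four action pairs is bad, and the team tries to avoid it.

The loss is a function of $(x,y,a,b)$ because the products $x_my_m$ eventually equal $\sigma$, and $n$ is the last index at which they do not. We set $\ell=0$ on pairs $(x,y)$ that cannot occur. The problem is symmetric in the two members.

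**Theorem 2.** *This team has no 1-stable strategy set, pure or randomized. Equivalently, the corresponding Bayesian game with identical payoffs has no measurable equilibrium.*

The choices $a=-x_N$ and $b=-y_N$ incur no loss when $n\le N$, so the expected loss can be made arbitrarily small. The proof will show that stability forces the members to coordinate on arbitrarily late signs, which no measurable strategy can do.

### 4.2. Best Responses

Describe a strategy set by the mean actions $f(x),g(y)\in[-1,1]$. Its expected loss is
$$L(f,g)=\tfrac14\,\mathbb E\big[(1+x_nf(x))(1+y_ng(y))\big].$$
Let $G_m(x)$ be the average of $g$ over the $2^{m-1}$ sequences that agree with $x$ from position $m$ onward. Let $x^{(m)}$ be $x$ with its $m$th sign reversed, and define
$$\gamma_m(x)=\tfrac12\big[G_m(x^{(m)})-G_m(-x^{(m)})\big],\qquad h_m(x)=p_m\big(x_m-\gamma_m(x)\big).$$
Define $\gamma'_m$ and $h'_m$ in the same way from $f$. Put $H=\sum_m h_m$ and $H'=\sum_m h'_m$.

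Since $|\gamma_m|\le1$, the function $h_m$ has three properties, all shared by $h'_m$:
$$h_m\text{ depends only on }x_m,x_{m+1},\dots;\qquad h_m(-x)=-h_m(x);\qquad x_mh_m(x)\ge0. \tag{1}$$

**Lemma 3.** *The pair $(f,g)$ is 1-stable if and only if, $\mu$-almost everywhere,*
$$f=-\operatorname{sign}H\ \text{ where }H\ne0,\qquad g=-\operatorname{sign}H'\ \text{ where }H'\ne0. \tag{2}$$

**Proof.** Given $x$, $\sigma$, and $n=m$, the sequence $y$ agrees with $\sigma x^{(m)}$ from position $m$ onward and is uniform before that position. Hence
$$\mathbb E[x_my_mg(y)\mid x,\ n=m]=\mathbb E_\sigma\big[-\sigma G_m(\sigma x^{(m)})\big]=-\gamma_m(x).$$
It follows that $L(f,g)$ equals $\frac14\int fH\,d\mu$ plus a term that does not involve $f$. Minimizing pointwise gives the first condition, and symmetry gives the second. □

### 4.3. Propagation of a Common Preference

Suppose that (2) holds almost everywhere. Let $\Gamma_0$ consist of those $x$ for which (2) holds at every sequence obtained from $x$ or $-x$ by finitely many sign changes. There are countably many such transformations and each preserves $\mu$, so $\mu(\Gamma_0)=1$.

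Write $[x]_N$ for the set of $2^N$ sequences that agree with $x$ beyond position $N$. The next lemma says that a common preference arising from the late levels, however weak, determines the choices on this entire set.

**Lemma 4.** *Let $x\in\Gamma_0$ and $N\ge0$. If*
$$\sum_{m>N}h_m(x)>0\quad\text{and}\quad\sum_{m>N}h'_m(x)>0, \tag{3}$$
*then $f=g=-1$ on $[x]_N$ and $f=g=+1$ on $[-x]_N$.*

**Proof.** For $N=0$, this follows from (2) because $H$ and $H'$ are odd. Let $N\ge1$ and assume the result for $N-1$. Let $x^+$ and $x^-$ be $x$ with its $N$th sign set to $+1$ and $-1$, respectively. By (1), both satisfy (3).

Since $h_N(x^+)\ge0$ and $h'_N(x^+)\ge0$, the induction hypothesis applies to $x^+$. Thus $f=g=-1$ on $[x^+]_{N-1}$ and $f=g=+1$ on $[-x^+]_{N-1}$.

In particular, $G_N(x^+)=-1$ and $G_N(-x^+)=+1$. Therefore $\gamma_N(x^-)=-1$ and $h_N(x^-)=0$. Likewise $h'_N(x^-)=0$. The induction hypothesis now applies to $x^-$ as well, and $[x]_N=[x^+]_{N-1}\cup[x^-]_{N-1}$. □

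**Proof of Theorem 2.** Suppose that $(f,g)$ is 1-stable. By reverse martingale convergence and Kolmogorov's zero–one law, $G_m$ converges in $L^1(\mu)$ to the constant $\bar g=\int g\,d\mu$. Sign changes preserve $\mu$, so $\|\gamma_m\|_1\to0$. In the same way, $\|\gamma'_m\|_1\to0$.

Let $E_N$ be the set on which (3) holds. If $x_{N+1}=+1$, then
$$\sum_{m>N}p_mx_m\ \ge\ p_{N+1}-\sum_{m>N+1}p_m\ =\ 3^{-N-1}.$$
The sums $\sum_{m>N}p_m\gamma_m$ and $\sum_{m>N}p_m\gamma'_m$ have $L^1$ norm $o(3^{-N})$. Markov's inequality therefore gives $\mu(E_N)\ge\frac12-o(1)$.

By Lemma 4, $G_{N+1}=-1$ almost everywhere on $E_N$, and $G_{N+1}=+1$ almost everywhere on the disjoint set $-E_N$. Hence
$$\|G_{N+1}-\bar g\|_1\ \ge\ \mu(E_N)\big(|1+\bar g|+|1-\bar g|\big)\ \ge\ 1-o(1).$$
This contradicts the convergence of $G_m$. □

### 4.4. Teams with Finitely Supported Beliefs

In the examples of Simon (2003) and Hellman (2014), each player considers only finitely many states possible. The following proposition shows that no choice of identical payoffs would turn such an information structure into a counterexample. Its proof is the energy argument used for zero-temperature spin systems (Nanda et al. 2000) and measurable colorings (Conley and Tamuz 2021).

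**Proposition 1.** *Consider a specification in which no decision is a parent of another distinction. Suppose that, given almost any value of her own observation, each member's conditional law for the other members' observations has finite support. Then a pure 1-stable strategy set exists.*

**Proof.** Start from a pure strategy set and update the members cyclically. At each value of a member's observation, keep her choice if it is a best response, and otherwise switch to her first best alternative.

The total gain in expected utility is bounded. Hence, at almost every value of her observation, her conditional gains have a finite sum. These gains lie in a finite set, because they depend on the choices at finitely many points. Only finitely many of them can be positive, so her choice is eventually constant.

The same is almost surely true of the other members' choices at the finitely many points she considers possible. Her limiting choice is therefore a best response to theirs. □

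## 5. Diagram-Based Existence Criterion

This section shows that every influence diagram either reduces to the setting of §3 or contains the team of §4.

### 5.1. Transparent Influence Diagrams

The *residual graph* has node set $U$. It keeps those arcs between uncertainties that point into unrestricted nodes.

**Definition 3.** A diagram is *transparent* if, for every two decisions $d$ and $e$, the set $O_d\cap O_e$ d-separates $O_d\setminus O_e$ from $O_e\setminus O_d$ in the residual graph.

This pairwise condition has a consequence for every group of decisions. For nonempty $S\subseteq D$, define
$$C_S=\bigcap_{d\in S}O_d,\qquad N_S=\bigcup_{e\notin S}O_e,\qquad B_S=C_S\setminus N_S .$$
The set $B_S$ consists of the uncertainties observed at exactly the decisions in $S$, and $C_S\cap N_S=\bigcup_{T\supsetneq S}B_T$.

**Lemma 5.** *In the residual graph of a transparent diagram, $C_S\cap N_S$ d-separates $B_S$ from $N_S\setminus C_S$ for every nonempty $S\subseteq D$.*

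**Proof.** See the appendix. □

These are independence relations of the kind found in the lattice models of Andersson and Perlman (1993).

### 5.2. Optimality in a Transparent Diagram

**Proposition 2.** *Every specification of a transparent diagram has an optimal pure strategy set.*

**Proof.** *Step 1: Removing the influence of the decisions.* We use a change of measure in the manner of Witsenhausen (1988). For $a\in X_D$, let $P_a$ be the law of $x_U$ when the decisions are held at $a$.

Define a law $Q$ on $X_U$ by drawing each dominated $u$ from $\lambda_u$, and each unrestricted $u$ from the average of $\phi_u$ over all values of its decision parents. Then $Q$ is generated on the residual graph. Each conditional distribution defining $P_a$ is absolutely continuous with respect to the corresponding one defining $Q$. Induction along a topological order gives $P_a\ll Q$.

Let $A_d$ be the finite set of *response tables* $X_{\mathrm{pa}(d)\cap D}\to X_d$. A pure strategy at $d$ is the same thing as a function $\rho_d:X_{O_d}\to A_d$. By acyclicity, a profile $t$ of tables determines a unique action profile $a(t)$. With $O=\bigcup_dO_d$, put
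$$W(x_O,t)=\mathbb E_Q\Big[\psi(x_U,a(t))\,\frac{dP_{a(t)}}{dQ}(x_U)\ \Big|\ x_O\Big].$$
This function is $Q$-integrable for each of the finitely many $t$. Splitting the expected utility according to the realized action profile gives
$$\mathrm{EU}(\rho)=\sum_{a\in X_D}\int\psi(x_U,a)\,\mathbf 1\{a(\rho(x_O))=a\}\,dP_a=\int W(x_O,\rho(x_O))\,dQ. \tag{4}$$

*Step 2: Passing to independent sources.* Write $\xi_S=x_{B_S}$ and $\xi_{>S}=(\xi_T)_{T\supsetneq S}$. List the nonempty sets $S$ in nonincreasing order of size. A set $T$ listed before $S$ is not contained in $S$, so $B_T\subseteq N_S$.

By Lemma 5 and Fact A, the conditional law of $\xi_S$ under $Q$, given all earlier blocks, depends only on $\xi_{>S}$. We can therefore generate $x_O$ by
$$\xi_S=\alpha_S(z_S,\xi_{>S}), \tag{5}$$
where the $z_S$ are independent and uniform on $[0,1]$. Let $I_d=\{S:d\in S\}$. Every superset of a member of $I_d$ is in $I_d$, so (5) expresses $x_{O_d}$ as a function of $z_{I_d}$.

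Apply Theorem 1 to the sources $z_S$, the sets $I_d$, and the payoff $W(x_O(z),t)$. It yields an optimal profile $\rho^*$ with some value $v^*$. Every pure strategy set of the diagram can be implemented from these sources. By (4), its expected utility is at most $v^*$.

*Step 3: Returning to the actual observations.* In (5), the conditional law of the pair $(z_S,\xi_S)$, given all earlier pairs, depends only on $\xi_{>S}$. Disintegrate this law so that $\xi_S$ is drawn first. The same joint law of $(z,x_O)$ is then obtained by drawing $x_O$ from $Q$ and setting
$$z_S=\beta_S(\eta_S,\xi_S,\xi_{>S}),$$
where the $\eta_S$ are independent uniform numbers, independent of $x_O$.

Now $z_{I_d}$ is a function of $(x_{O_d},\eta)$. Substituting it into $\rho^*_d$ gives a pure strategy set of the diagram for each fixed $\eta$. The expected utilities of these strategy sets average to $v^*$, so one of them attains $v^*$. □

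### 5.3. Instability in a Diagram That Is Not Transparent

A diagram may reveal one member's action to the other, and it may give both a common signal. We first adapt the team of §4 to these possibilities.

**Lemma 6.** *There are a joint law of $(\tilde x,y)$ on $(\Gamma\cup\{*\})\times\Gamma$, with $y\sim\mu$, and a bounded loss $\tilde\ell(\tilde x,y,a,b)$ with the following property. Let $c$ be any signal independent of $(\tilde x,y)$. If East observes $(\tilde x,c)$ and West observes $(y,c)$, then no strategy set is 1-stable, whether or not West also observes $a$.*

**Proof.** Draw $(x,y)$ as in §4. Use an independent fair coin to set either $\tilde x=x$ or $\tilde x=*$. Define
$$\begin{aligned}
\tilde\ell(x,y,+1,b)&=\ell(x,y,+1,b)-\ell(x,y,-1,b), &\qquad \tilde\ell(x,y,-1,b)&=0,\\
\tilde\ell(*,y,+1,b)&=\mathbb E[\ell(x,y,-1,b)\mid y], & \tilde\ell(*,y,-1,b)&=2.
\end{aligned}$$
West's action matters only when $a=+1$. Let $g_c(y)$ be her mean action in that case, or simply her mean action if she does not observe $a$. Let $f_c(x)$ be East's mean action at $(x,c)$ for $x\in\Gamma$.

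Since $\ell\le1$, stability requires East to choose $+1$ almost surely on seeing $*$. Given that choice, the expected loss is $\frac12\mathbb E_c\,L(f_c,g_c)$ for all $f$ and $g$. Minimize pointwise as in Lemma 3 and apply Fubini's theorem. Stability then requires $(f_c,g_c)$ to satisfy (2) for almost every $c$, contrary to Theorem 2. □

The embedding below uses the parity construction familiar from completeness proofs for d-separation (Geiger et al. 1990).

**Proposition 3.** *Every diagram that is not transparent has a specification with no 1-stable strategy set.*

**Proof.** Let $d$ and $e$ violate Definition 3, named so that $e$ is not a parent of $d$. Put $C=O_d\cap O_e$.

*Step 1: Choosing a walk.* In the residual graph there is a walk from $O_d\setminus O_e$ to $O_e\setminus O_d$ whose head-to-head occurrences lie in $C$ and whose other interior occurrences lie outside $C$. To obtain one, take an active path. At each head-to-head node outside $C$, insert a detour down a shortest directed path to $C$ and back.

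Let $u_0,\dots,u_q$ be a shortest such walk. No interior occurrence lies in $O_d\setminus O_e$ or $O_e\setminus O_d$, since otherwise a suffix or a prefix would be shorter. Thus the interior occurrences that are not head-to-head are observed at neither decision.

The head-to-head occurrences cut the walk into segments numbered $0,\dots,r$. Each segment has a unique *top* occurrence, from which its arcs point away.

*Step 2: Specifying the uncertainties.* Give each node one component for each of its occurrences, and make all nodes off the walk constant. The top of segment $i$ draws an independent $s_i\sim\mu$, which is copied along the arcs of the segment. The head-to-head occurrence between segments $i-1$ and $i$ stores only the coordinatewise product $c_i=s_{i-1}s_i$.

Modify this construction at the first arc, using the law from Lemma 6:

- If the arc is $u_0\leftarrow u_1$, then $u_0$ receives $y=s_0$, draws $\tilde x$ given $y$, and stores only $\tilde x$.
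- If the arc is $u_0\to u_1$, then $u_0$ draws $\tilde x$ from its marginal law. The occurrence $u_1$ draws $y$ given $\tilde x$ and proceeds as though it had received $s_0=y$.

Each component depends only on components of parents and on fresh randomness. A dominated node has no incoming arc in the residual graph, so it can occur only as a top. Its law therefore does not depend on its parents, and the domination requirement holds.

*Step 3: Identifying the team.* The vector $c=(c_1,\dots,c_r)$ is uniform and independent of $(\tilde x,y)$. Among the uncertainties, $d$ observes exactly $(\tilde x,c)$. Decision $e$ observes $(s_r,c)$, which is equivalent to $(y,c)$ because $y=s_rc_1\cdots c_r$.

Give $d$ and $e$ the alternatives $\pm1$, give every other decision a single alternative, and let $\psi=-\tilde\ell$. Lemma 6 applies whether or not $d$ is a parent of $e$. □

### 5.4. The Criterion

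**Theorem 3.** *Consider an influence diagram as in §2.2, with finite decisions and a bounded utility that may depend on every distinction. For each $k\in\{1,\dots,|D|\}$, the following are equivalent:*

*(i) The diagram is transparent.*

*(ii) Every specification has an optimal pure strategy set.*

*(iii) Every specification has a $k$-stable strategy set, possibly randomized.*

*Whether they hold can be decided in time polynomial in the size of the diagram.*

**Proof.** Proposition 2 shows that (i) implies (ii). An optimal strategy set is $k$-stable, so (ii) implies (iii). A $k$-stable strategy set is 1-stable, so (iii) implies (i) by Proposition 3. Checking (i) takes one d-separation test for each pair of decisions, and each test takes linear time (Shachter 1998). □

## 6. Application Examples

We return to Example 1. The supervisor observes no uncertainty, so every pair of decisions involving her passes the test. Table 1 gives the outcome for several models of the managers' information.

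**Table 1. Existence Guarantees for Variants of the Shipyard**

| Prices | Sharing | Guarantee |
|---|---|---|
| East → West, West dominated | None | Pure optimum |
| East → West, West unrestricted | None | Not even 1-stability |
| East → West, West unrestricted | East price announced | Pure optimum |
| Independent | None | Pure optimum |
| Independent | Both see an unrestricted report that depends on both prices | Not even 1-stability |
| Three dependent prices, all dominated | Each manager sees two | Pure optimum |

The second and third rows show that sharing can restore the guarantee. The fourth and fifth show that a public report can destroy it, because the report activates a head-to-head path between the private prices. Requiring the report to have a conditional density removes its incoming arcs from the residual graph and restores the guarantee. In the last row the residual graph has no arcs, so the conclusion holds for any number of markets and any pattern of sharing.

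## 7. Conclusions

For diagrams with finite decisions and an unrestricted bounded utility, one graphical condition determines whether a solution is guaranteed. In particular, when all uncertainties have conditional densities, incomplete sharing of information never prevents the optimum from being attained. When the condition fails, relaxing optimality to stability does not recover existence, although nearly optimal strategy sets always exist.

The two directions differ in scope. Transparency is sufficient for any arrangement of additive value nodes, since their sum is one admissible utility. Our proof of necessity needs a value node that can depend on the two offending decisions and on their observations. It also lets unrestricted uncertainties randomize. For diagrams with sparser value nodes, or with uncertainties required to be deterministic, transparency is therefore only a sufficient condition. We have not characterized existence in those classes, and Proposition 1 suggests that the criteria for optimality and stability may differ there.

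## Appendix

**Proof of Lemma 1.** Give each $Z_j$ a compact metrizable topology with the same Borel sets, as is possible for any standard Borel space. The arrays $M^n$ then take values in a compact metrizable space. Along a subsequence, they converge in law to an array $M$.

Each $M^n$ satisfies (a)–(c). Reindexing and projection are continuous, and equality of two components is a closed condition. Hence $M$ also satisfies (a)–(c).

For (d), fix a metric on $A$ and define, for integers $R\ge1$,
$$W_R(z,a)=\max_{a'\in A}\Big\{\max\big(W(z,a'),-R\big)-R\operatorname{dist}(a,a')\Big\}.$$
This function is Lipschitz in $a$ and lies between $-R$ and $\max(w(z),0)$. By the projection theorem, it is measurable in $z$ for the completion of $\lambda$. By upper semicontinuity, it decreases to $W$ as $R\to\infty$.

The map $z\mapsto W_R(z,\cdot)$ is integrable with values in the separable Banach space $C(A)$. Thus $W_R$ can be approximated by continuous functions on $Z\times A$ in the norm $\int\max_a|\cdot|\,d\lambda$. Both $M^n_{\mathbf 0}$ and $M_{\mathbf 0}$ have source marginal $\lambda$, so the approximation error is uniform in $n$. It follows that
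$$\mathbb E\,W_R(M_{\mathbf 0})=\lim_n\mathbb E\,W_R(M^n_{\mathbf 0})\ \ge\ \lim_n\mathbb E\,W(M^n_{\mathbf 0})=v^*.$$
Monotone convergence as $R\to\infty$ gives (d). □

**Proof of Lemma 5.** Take the Gaussian vector $(\zeta_u)_{u\in U}$ supplied by Fact B for the residual graph. Its components are linearly independent in $L^2$. For $E\subseteq U$, let $\Pi_E$ be the orthogonal projection onto the span of $\{\zeta_u:u\in E\}$. By linear independence, the ranges of $\Pi_E$ and $\Pi_F$ intersect in the range of $\Pi_{E\cap F}$.

Consequently, $\Pi_E$ and $\Pi_F$ commute exactly when the residuals of $\zeta_E$ and $\zeta_F$, after regression on $\zeta_{E\cap F}$, are orthogonal. For Gaussian variables this is conditional independence. By Fact B, the two projections commute exactly when $E\cap F$ d-separates $E\setminus F$ from $F\setminus E$.

Transparency therefore says that the projections $\Pi_{O_d}$ commute pairwise. It follows that
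$$\Pi_{C_S}=\prod_{d\in S}\Pi_{O_d},\qquad \Pi_{N_S}=I-\prod_{e\notin S}\big(I-\Pi_{O_e}\big).$$
These two operators commute, which gives the required d-separation. □

## References

Aldous, D. J. 1981. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* **11** 581–598.

Andersson, S. A., M. D. Perlman. 1993. Lattice models for conditional independence in a multivariate normal distribution. *Ann. Statist.* **21** 1318–1358.

Austin, T. 2008. On exchangeable random variables and the statistics of large graphs and hypergraphs. *Probab. Surveys* **5** 80–145.

Balder, E. J. 1988. Generalized equilibrium results for games with incomplete information. *Math. Oper. Res.* **13** 265–276.

Conley, C. T., O. Tamuz. 2021. Unfriendly colorings of graphs with finite average degree. *Proc. London Math. Soc.* **122**.

Detwarasiti, A., R. D. Shachter. 2005. Influence diagrams for team decision analysis. *Decision Anal.* **2**(4) 207–228.

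Diaconis, P., S. Janson. 2008. Graph limits and exchangeable random graphs. *Rend. Mat. Appl.* **28** 33–61.

Geiger, D., T. Verma, J. Pearl. 1990. Identifying independence in Bayesian networks. *Networks* **20** 507–534.

Gupta, A., S. Yüksel, T. Başar, C. Langbort. 2015. On the existence of optimal policies for a class of static and sequential dynamic teams. *SIAM J. Control Optim.* **53** 1681–1712.

Hellman, Z. 2014. A game with no Bayesian approximate equilibria. *J. Econom. Theory* **153** 376–387.

Hellman, Z., Y. J. Levy. 2017. Bayesian games with a continuum of states. *Theoret. Econom.* **12** 1089–1120.

Howard, R. A., J. E. Matheson. 1984/2005. Influence diagrams. Reprinted, *Decision Anal.* **2**(3) 127–143.

Kallenberg, O. 2002. *Foundations of Modern Probability*, 2nd ed. Springer, New York.

Kallenberg, O. 2005. *Probabilistic Symmetries and Invariance Principles*. Springer, New York.

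Lauritzen, S. L., D. Nilsson. 2001. Representing and solving decision problems with limited information. *Management Sci.* **47** 1235–1251.

Lauritzen, S. L., A. P. Dawid, B. N. Larsen, H.-G. Leimer. 1990. Independence properties of directed Markov fields. *Networks* **20** 491–505.

Marschak, J., R. Radner. 1972. *Economic Theory of Teams*. Yale University Press, New Haven, CT.

Milgrom, P. R., R. J. Weber. 1985. Distributional strategies for games with incomplete information. *Math. Oper. Res.* **10** 619–632.

Nanda, S., C. M. Newman, D. L. Stein. 2000. Dynamics of Ising spin systems at zero temperature. *On Dobrushin's Way: From Probability Theory to Statistical Physics*. American Mathematical Society, Providence, RI, 183–194.

Navascués, M., E. Wolfe. 2020. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference* **8** 70–91.

Saldi, N. 2023. Common information approach for static team problems with Polish spaces and existence of optimal policies. arXiv:2309.07571.

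Shachter, R. D. 1998. Bayes-Ball: The rational pastime. *Proc. 14th Conf. Uncertainty in Artificial Intelligence*, 480–487.

Simon, R. S. 2003. Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel J. Math.* **138** 73–92.

Simon, R. S., G. Tomkowicz. 2018. A Bayesian game without ε-equilibria. *Israel J. Math.* **227** 215–231.

Spirtes, P., C. Glymour, R. Scheines. 2000. *Causation, Prediction, and Search*, 2nd ed. MIT Press, Cambridge, MA.

Witsenhausen, H. S. 1988. Equivalent stochastic control problems. *Math. Control Signals Systems* **1** 3–11.

Yüksel, S. 2020. A universal dynamic program and refined existence results for decentralized stochastic control. *SIAM J. Control Optim.* **58** 2711–2739.
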